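# One-Class Clustering of Log-Concave Data using Local Search Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

One-Class Clustering looks for a single tight group of a prescribed size. Because local search can get trapped, it is normally backed by restarts or a global search. We ask what happens when the data has only one convex bump, that is, a log-concave density. Can the search still be trapped, and can the curve of cost against size suggest a cluster that is not there? In every dimension, and with no symmetry assumption, we prove that the logarithm of the optimal cost is jointly convex in the logarithm of the size and, along geodesics, in the Mahalanobis metric. This holds for both the average and the maximum distance cost. Every fixed point of the average-cost local search is globally optimal, even when the metric is learned with the cluster. On samples of polynomial size, the search comes within a factor $1+\varepsilon$ of the optimum from every start in polynomially many steps.

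## 1. Introduction

Some learning tasks call for one small, coherent subset of the data (Crammer & Chechik, 2004). Gupta and Ghosh (2005) score such a subset by its average or maximum Bregman divergence from a representative. Their local search, BBOCC, alternately takes the points nearest to the representative and moves the representative to their mean. They seed it with a global search. Seeding helps greatly on their Hard dataset and hardly at all on their Easy one. They also observe that the two costs give almost interchangeable results, and they leave open how to choose the cluster size.

These observations call for a baseline: *what do the local minima and the cost curve look like when there is no separate cluster to find?* We take log-concave densities as the model of such data. They may be skewed, correlated, or supported on an arbitrary convex body. We prove the following.

- The optimal cost is log-log convex in the size, for both costs (Theorem 3.2). If the two costs agree at one size, they agree at all smaller sizes (Corollary 3.7).
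- BBOCC has no suboptimal fixed point for any jointly convex divergence (Proposition 3.1). The same holds when it also learns a Mahalanobis metric (Theorem 4.1), which is much the harder case.
- For squared Euclidean and learned distances, the guarantee carries over to finite samples (Theorem 5.1).

With a learned metric, the two costs define the minimum covariance determinant (MCD) and the minimum volume ellipsoid of Rousseeuw (1985). BBOCC then becomes the concentration step of Rousseeuw and Van Driessen (1999). Computing the MCD is NP-hard (Bernholt & Fischer, 2004); see Gao et al. (2025) for approximation and hardness of minimum volume sets under arbitrary distributions. Uniqueness of such optima has been proved on the line (Butler, 1982), for elliptical laws (Davies, 1987; Butler et al., 1993), and for some other symmetric families (Tatsuoka & Tyler, 2000). The general limit theory of Cator and Lopuhaä (2012) assumes it. To our knowledge, Theorem 4.1 is the first such result for general multivariate log-concave data.

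The closest mathematical work is the (B)-theorem of Cordero-Erausquin, Fradelizi and Maurey (2004), and its extension to rotationally invariant measures by Cordero-Erausquin and Rotem (2023). The latter gives our Theorem 3.3 for *even* densities. Artstein-Avidan and Katzin (2018) observed the link between such theorems and uniqueness of optimal ellipsoids. For a fixed center, the (B)-property fails without symmetry (Nayar & Tkocz, 2013). We show that optimizing the center restores it. Our proof follows the $L^2$ method of the first two papers. Its new ingredient is Lemma 3.5, a weighted Poincaré inequality that Cordero-Erausquin and Rotem prove for odd functions and even measures, and that we obtain for our weights with no symmetry.

Section 2 sets up the costs and Section 3 treats a given distance. Section 4 lets the distance be learned, and Section 5 passes to samples.

## 2. Cost Function

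Let $\mu$ be a probability measure on $\mathbb R^d$ with density $f=e^{-V}$, where $V:\mathbb R^d\to(-\infty,\infty]$ is convex. Such a density is bounded. Until Section 5, $\mu$ plays the role of the dataset.

**Definition 1**: *A cluster of size $\alpha\in(0,1)$ is a set $G$ with $\mu(G)=\alpha$. Its costs for a representative $c$ are*
$$Q_{AD}(G,c)=\frac1\alpha\int_G D(x,c)\,d\mu(x),\qquad Q_{MD}(G,c)=\operatorname*{ess\,sup}_{x\in G}D(x,c).$$

**Choice of Distance Measure:** We use $D(x,c)=\phi(x)-\phi(c)-\langle\nabla\phi(c),x-c\rangle$, where $\phi$ is $C^2$ with positive definite Hessian on an open convex set of full measure. We call $\{x:D(x,c)\le\lambda\}$ the ball of radius $\lambda$ around $c$. Its bounding level set is null. So for each $c$ some ball has mass $\alpha$, and it is the cheapest cluster for both costs.

**Definition 2**: *The pair $(G,c)$ is a fixed point of BBOCC if $G$ is the ball of mass $\alpha$ around $c$ and $c$ is the mean of $\mu$ on $G$.*

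The Mahalanobis distances are $D_P(x,c)=\langle P(x-c),x-c\rangle$ with $P$ positive definite. The *geodesic* through $P_0$ and $P_1$ is
$$P_\tau=P_0^{1/2}e^{\tau H}P_0^{1/2},\qquad H=\log\big(P_0^{-1/2}P_1P_0^{-1/2}\big),\qquad \tau\in\mathbb R .$$
Scaling the endpoints by $a_0,a_1$ scales $P_\tau$ by $a_0^{1-\tau}a_1^\tau$. If the endpoints have determinant 1, then $\operatorname{tr}H=0$ and every $P_\tau$ has determinant 1.

**Properties of $Q_{AD}$ and $Q_{MD}$:** The costs are governed by
$$F_0(c,\lambda)=\mu\{D(\cdot,c)\le\lambda\},\qquad F_1(c,\lambda)=\int(\lambda-D(x,c))_+\,d\mu(x).$$
For squared Euclidean distance, $F_1$ is the objective of Epanechnikov mean shift (see Huang et al., 2017).

**Proposition 2.1.** *For any measure, any $G$ of mass $\alpha$, and any $c,\lambda$,*
$$\alpha\,Q_{AD}(G,c)\ge\alpha\lambda-F_1(c,\lambda).$$
*Equality holds if $\{D(\cdot,c)<\lambda\}\subseteq G\subseteq\{D(\cdot,c)\le\lambda\}$.*

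This restates $\int_G(\lambda-D)\le\int(\lambda-D)_+$.

**Theorem 2.2.** (Prékopa, 1973): *If $g(x,y)$ is log-concave, then so is $y\mapsto\int g(x,y)\,dx$.*

In particular $F_0(c,\cdot)$ is log-concave. It is also continuous and increases to 1, so it is strictly increasing while its value lies in $(0,1)$. Therefore
$$\text{the best }Q_{MD}\text{ at }c\text{ is less than }\lambda\iff F_0(c,\lambda)>\alpha. \tag{1}$$

## 3. Algorithms and Optima

### 3.1. Local Search: BBOCC

**Proposition 3.1.** *Let $D$ be jointly convex. If $(G,c)$ is a fixed point of radius $\lambda$, then $c$ maximizes $F_1(\cdot,\lambda)$ and $(G,c)$ minimizes $Q_{AD}$ among clusters of size $\alpha$. Every local minimum in $c$ of the best $Q_{MD}$ is also global.*

*Proof.* The function $(\lambda-D(x,c))_+f(x)$ is log-concave in $(x,c)$, so $F_1(\cdot,\lambda)$ is log-concave. It is positive at $c$. By dominated convergence, its gradient there is $\nabla^2\phi(c)\int_G(x-c)\,d\mu=0$. Hence $c$ is a maximizer. For any $(G',c')$ of size $\alpha$, Proposition 2.1 gives
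$$\alpha Q_{AD}(G',c')\ge\alpha\lambda-F_1(c',\lambda)\ge\alpha\lambda-F_1(c,\lambda)=\alpha Q_{AD}(G,c). \tag{2}$$

By (1), a local minimum of $Q_{MD}$ with value $\lambda$ is a local maximum of $F_0(\cdot,\lambda)$ with value $\alpha$. This function is also log-concave, so it never exceeds $\alpha$. Now apply (1) again. □

Squared Euclidean distance, Mahalanobis distance, KL divergence and logistic loss are all jointly convex (Bauschke & Borwein, 2001).

**Some condition on $D$ is needed:** Let $\mu$ be uniform on $[0,3]$ and $\alpha=1/6$. If $\phi''=1$ on $[0,1]$ and $\phi''=\kappa$ on $[2,3]$, then $1/2$ and $5/2$ are fixed points with costs in the ratio $1:\kappa$.

**Unimodality is not enough:** Spread mass $1/2$ uniformly on the triangle $\{0\le x\le1,\ |y|\le\epsilon x\}$. Spread the rest on the disc of Euclidean radius $\epsilon/20$ at $(1/10,0)$. This density has convex upper level sets. For squared Euclidean distance and $\alpha=1/10$, the optimal cost is $O(\epsilon^2)$. As $\epsilon\to0$, the best cluster of the triangle alone converges to $[\sqrt{0.8},1]\times\{0\}$. Its ball misses the disc, so it is a fixed point for the whole measure, and its cost stays bounded away from zero.

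### 3.2. Global Optimum: The Cost Curve

Let $\mathrm{OPT}(\alpha,P)$ be the least cost of a cluster of size $\alpha$ under $D_P$. It is attained, because the best cost at $c$ is continuous and tends to infinity with $|c|$. A minimizer of $Q_{AD}$ is a fixed point, since otherwise a BBOCC step would improve it.

**Theorem 3.2.** *For both $Q_{AD}$ and $Q_{MD}$, all sizes $\alpha_0,\alpha_1$, every geodesic and all $\tau\in[0,1]$,*
$$\mathrm{OPT}\big(\alpha_0^{1-\tau}\alpha_1^{\tau},P_\tau\big)\le \mathrm{OPT}(\alpha_0,P_0)^{1-\tau}\,\mathrm{OPT}(\alpha_1,P_1)^{\tau}.$$

We deduce this from a statement about $F_0$ and $F_1$. For $m\in\{0,1\}$, let $M_m(P)=\max_cF_m(c,1)$ with $D=D_P$. The maximum exists because $F_m(\cdot,1)$ is continuous and vanishes at infinity. Thus $M_0(P)$ is the largest mass of a translate of a given ellipsoid.

**Theorem 3.3.** *For $m\in\{0,1\}$, $\log M_m$ is concave along every geodesic.*

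The maximum over $c$ is essential. For the density $e^{-x}$ on $[0,\infty)$, the interval of half-length $r<1$ around the mean has mass $2e^{-1}\sinh r$. This is strictly log-log *convex* in $r$.

The proof uses three lemmas about a smoothed problem. Call a smooth $h:\mathbb R\to\mathbb R$ *admissible* if $h'$ lies between two positive constants and $h''$ is nonnegative and bounded. Let $V$ be smooth and uniformly convex. Write $\mathbb E$ and $\operatorname{Var}$ for moments under the probability measure
$$\nu\propto e^{-U}dx,\qquad U(x)=V(x)+h(|x|^2/2).$$
Put $b=h'(|x|^2/2)$, and abbreviate $h''(|x|^2/2)$ to $h''$. The functions $z$ and $g$ below are smooth, and they and their gradients grow at most polynomially.

**Lemma 3.4.** *With $\|\cdot\|$ the Frobenius norm,*
$$\operatorname{Var}(bz)-\mathbb E[h''z^2]\le\sup_{u\in C_c^\infty}\mathbb E\Big[b\big(2\langle\nabla z,\nabla u\rangle-|\nabla u|^2\big)-\|\nabla^2u\|^2\Big]\le\mathbb E\big[b|\nabla z|^2\big].$$

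*Proof.* Let $Lu=\Delta u-\langle\nabla U,\nabla u\rangle$. We use two standard facts (see Cordero-Erausquin et al., 2004). The functions $Lu$ with $u\in C_c^\infty$ are dense among the mean-zero functions of $L^2(\nu)$, and
$$\mathbb E(Lu)^2=\mathbb E\big[\|\nabla^2u\|^2+\langle\nabla^2U\,\nabla u,\nabla u\rangle\big].$$
Density and integration by parts give
$$\operatorname{Var}(bz)=\sup_u\ \mathbb E\big[2\langle\nabla(bz),\nabla u\rangle-(Lu)^2\big].$$
Here $\nabla(bz)=b\nabla z+h''z\,x$ and $\nabla^2U\succeq bI+h''xx^\top$. The terms containing $h''$ satisfy
$$h''\big(2z\langle x,\nabla u\rangle-\langle x,\nabla u\rangle^2\big)\le h''z^2 .$$
This proves the first inequality. The second holds pointwise. □

The comparison of the outer terms is a case of the inequality of Brascamp and Lieb (1976). The key step is to apply it to the *tail integral* of the kernel $e^{-h}$.

**Lemma 3.5.** *If $\mathbb E g=0$, then $\mathbb E[bg^2]\le\mathbb E|\nabla g|^2$.*

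*Proof.* Define $h_1$ by $e^{-h_1(t)}=\int_t^\infty e^{-h(r)}dr$. Differentiating gives
$$h_1'e^{-h_1}=e^{-h},\qquad h_1''=h_1'(h_1'-h'). \tag{3}$$
Also $1/h_1'(t)=\int_0^\infty e^{h(t)-h(t+r)}dr$, so convexity yields $h'\le h_1'\le\sup h'$. Hence $h_1$ is admissible.

Let $\nu_1,\mathbb E_1,b_1$ be the objects built from $V$ and $h_1$. By (3), $b_1\nu_1$ is proportional to $\nu$, so $\mathbb E_1[b_1g]=0$. Lemma 3.4 for $h_1$ therefore reads
$$\mathbb E_1\big[(b_1^2-h_1'')g^2\big]\le\mathbb E_1\big[b_1|\nabla g|^2\big].$$
By (3) again, $b_1^2-h_1''=b_1b$. Dividing by $\mathbb E_1b_1$ finishes the proof. □

Lemma 3.5 recovers part of the Hessian term that the Brascamp–Lieb inequality discards. Write $\tilde{\mathbb E}[\cdot]=\mathbb E[b\,\cdot]/\mathbb Eb$.

**Lemma 3.6.** *With $p=\tilde{\mathbb E}\nabla z$,*
$$\operatorname{Var}(bz)-\mathbb E[h''z^2]\le(\mathbb Eb)\Big(|p|^2+\tfrac12\tilde{\mathbb E}|\nabla z-p|^2\Big).$$

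*Proof.* For $u\in C_c^\infty$, write $\nabla u=a+w$ with $a=\tilde{\mathbb E}\nabla u$. Applying Lemma 3.5 to each $\partial_iu-\mathbb E\,\partial_iu$ gives
$$\mathbb E\|\nabla^2u\|^2\ge\mathbb E\big[b\,|\nabla u-\mathbb E\nabla u|^2\big]\ge(\mathbb Eb)\,\tilde{\mathbb E}|w|^2 .$$
So the expression under the supremum in Lemma 3.4, divided by $\mathbb Eb$, is at most
$$2\langle p,a\rangle-|a|^2+\tilde{\mathbb E}\big[2\langle\nabla z-p,w\rangle-2|w|^2\big]\le|p|^2+\tfrac12\tilde{\mathbb E}|\nabla z-p|^2 .\qquad\square$$

For linear $h$ and $p=0$, Lemma 3.6 is the inequality of Cordero-Erausquin et al. (2004).

*Proof of Theorem 3.3.* First take $V$ and $h$ as above, and let
$$\Psi(c,\tau)=\log\int\exp\big(-V(x)-h(D_{P_\tau}(x,c)/2)\big)\,dx .$$
This function is $C^2$. For each $\tau$ the exponent is uniformly concave in $(x,c)$. By Theorem 2.2, $\Psi(\cdot,\tau)$ is then uniformly concave. It has a unique maximizer $c_\tau$, which is $C^1$ in $\tau$ by the implicit function theorem. Differentiating $\nabla_c\Psi(c_\tau,\tau)=0$ shows that the second derivative of $\Psi(c_\tau,\tau)$ equals the Hessian of $\Psi$ in the direction $(\dot c_\tau,1)$.

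We show that this Hessian is nonpositive in every direction $(v,1)$. After a shift of $\tau$ and an affine change of $x$, we may assume that $\tau=0$, $c_0=0$ and $P_\tau=e^{\tau H}$. The equation $\nabla_c\Psi(0,0)=0$ becomes
$$\tilde{\mathbb E}x=0. \tag{4}$$
The first two derivatives of $\frac12\langle e^{\tau H}(x-\tau v),x-\tau v\rangle$ at $\tau=0$ are
$$z=\tfrac12\langle Hx,x\rangle-\langle v,x\rangle,\qquad z_2=\tfrac12|Hx|^2-2\langle Hx,v\rangle+|v|^2 .$$
Therefore, using (4),
$$\frac{d^2}{d\tau^2}\Psi(\tau v,\tau)\Big|_{0}=\operatorname{Var}(bz)-\mathbb E[h''z^2]-\mathbb E[bz_2],\qquad \mathbb E[bz_2]=(\mathbb Eb)\Big(|v|^2+\tfrac12\tilde{\mathbb E}|Hx|^2\Big).$$
Since $\nabla z=Hx-v$, equation (4) also gives $p=-v$ and $\nabla z-p=Hx$. Lemma 3.6 now says exactly that the second derivative is at most zero. Thus $\max_c\Psi(c,\tau)$ is concave in $\tau$.

We next remove the smoothing. Convolve a general $f$ with a Gaussian of variance $1/j$ and multiply by $e^{-|x|^2/j}$. The results are smooth, positive and uniformly log-concave, and they converge to $f$ in $L^1$. The kernel is bounded, so the integrals converge uniformly in $c$. Concavity passes to the limit.

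Finally, take the admissible functions $h^{(j)}(t)=\log(1+e^{j(2t-1)})+t/j$. On $[0,\infty)$, the kernels $e^{-h^{(j)}}$ converge almost everywhere to the indicator of $[0,\frac12]$. Their tail integrals are admissible kernels by the proof of Lemma 3.5, and they converge to $(\frac12-t)_+$. All of these kernels are bounded by $e^{1-2t}$. Since $f$ is bounded, the integrals converge uniformly in $c$ to $F_0(c,1)$ and $F_1(c,1)/2$ respectively. □

*Proof of Theorem 3.2.* We claim that $\mathrm{OPT}(\alpha,P)\le1$ if and only if $\alpha\le S(P)$, where
$$S(P)=M_0(P)\quad\text{for }Q_{MD},\qquad S(P)=\inf_{\lambda>1}\frac{\lambda M_1(P/\lambda)}{\lambda-1}\quad\text{for }Q_{AD}.$$
The first case is immediate. For the second, note that $\lambda M_1(P/\lambda)=\max_cF_1(c,\lambda)$. If the optimal cost $A$ is at most 1, Proposition 2.1 gives $\alpha\le S(P)$. If $A>1$, the optimal cluster is a fixed point of some radius $\lambda\ge A$. Propositions 2.1 and 3.1 give $\max_cF_1(c,\lambda)=\alpha(\lambda-A)<\alpha(\lambda-1)$. So $S(P)<\alpha$, which proves the claim.

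An infimum of concave functions is concave, so Theorem 3.3 shows that $\log S$ is concave along geodesics in both cases. Let $q_i=\mathrm{OPT}(\alpha_i,P_i)$. Then $S(P_i/q_i)\ge\alpha_i$, and hence
$$S\big(P_\tau/(q_0^{1-\tau}q_1^\tau)\big)\ge\alpha_0^{1-\tau}\alpha_1^\tau .$$
The claim converts this into the stated inequality. □

### 3.3. Choice of Size and Cost Function

Fix $P$. By Theorem 3.2, the optimal cost curve is convex on log-log axes. A convex elbow is thus compatible with log-concave data, while any concave bend rules out log-concavity. A narrow cluster on a diffuse background produces such a bend. If it has mass $0.05$ and its width tends to zero, then $\mathrm{OPT}(0.04)\,\mathrm{OPT}(0.16)\to0$, while $\mathrm{OPT}(0.08)^2$ stays bounded away from zero.

Convexity also controls the agreement between the two costs.

**Corollary 3.7.** *For the fixed points of BBOCC under $D_P$, the ratio $Q_{MD}/Q_{AD}$ is nondecreasing in the size. If it is at most $1+\varepsilon$ at one size, then at every smaller size an optimum for either cost is within a factor $1+\varepsilon$ of optimal for the other.*

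*Proof.* Consider a fixed point of size $\alpha$, radius $\lambda$ and average cost $A$. Propositions 2.1 and 3.1 give
$$\beta\,\mathrm{OPT}_{AD}(\beta)\ge\alpha A+(\beta-\alpha)\lambda$$
for all $\beta$, with equality at $\beta=\alpha$. So $\lambda/A$ is a subgradient at $\log\alpha$ of the convex function $\log\beta\mapsto\log(\beta\,\mathrm{OPT}_{AD}(\beta))$. Subgradients are nondecreasing. Finally, if $(G',c')$ minimizes $Q_{MD}$ at size $\alpha$, then $A\le Q_{AD}(G',c')\le Q_{MD}(G',c')\le\lambda$. □

## 4. Extension to a Learned Mahalanobis Distance

We now also minimize over $P$, subject to $\det P=1$. For a cluster with covariance $\Sigma$, the best $P$ for $Q_{AD}$ is proportional to $\Sigma^{-1}$, and the resulting cost is $d(\det\Sigma)^{1/d}$. *Adaptive BBOCC* makes this update along with the mean update. Its fixed points satisfy Definition 2 and $P\propto\Sigma^{-1}$.

**Theorem 4.1.** *Let $\mu$ have a log-concave density $f=e^{-V}$, and let $\alpha\in(0,1)$.*

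1. *Every fixed point of adaptive BBOCC minimizes $Q_{AD}$ over all $(G,c,P)$.*
2. *If $f$ is continuous, every local minimum in $(c,P)$ of the best $Q_{MD}$ is global.*
3. *If $V\in C^2(\mathbb R^d)$ and $\nabla^2V\succ0$, each cost has exactly one optimal pair $(c,P)$.*

We prove this using a tangent form of Theorem 3.3. Fix $\lambda$, and write $F_m(c;P)$ for $F_m(c,\lambda)$ under $D_P$. By scaling, Theorem 3.3 and the next lemma also hold for log-concave measures of any finite mass.

**Lemma 4.2.** *Suppose that $c$ maximizes $F_m(\cdot;P_0)$ and that $F_m(c;P_\tau)$ has derivative $\gamma$ at $\tau=0$. Then for all $c'$,*
$$F_m(c';P_1)\le F_m(c;P_0)\exp\big(\gamma/F_m(c;P_0)\big).$$

*Proof.* The concave function $\log\max_{c'}F_m(c';P_\tau)$ has a supporting line at $\tau=0$. This line lies above $\log F_m(c;P_\tau)$ and touches it at 0, so its slope is $\gamma/F_m(c;P_0)$. Evaluate it at $\tau=1$. □

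For $m=1$, with $G$ the ball of radius $\lambda$ around $c$, the derivative is
$$\gamma=-\int_G\big\langle HP_0^{1/2}(x-c),P_0^{1/2}(x-c)\big\rangle\,d\mu. \tag{5}$$

*Proof of Theorem 4.1.* **Part 1.** At a fixed point $(G,c,P_0)$ of radius $\lambda$, the center maximizes $F_1(\cdot;P_0)$ by Proposition 3.1. Since $P_0\propto\Sigma^{-1}$, the derivative (5) is a multiple of $\operatorname{tr}H=0$. By Lemma 4.2, $(c,P_0)$ maximizes $F_1$ over all pairs. The chain (2) completes the argument.

**Part 2.** By (1), a local minimum $(c,P_0)$ with value $\lambda$ is a local maximum of $F_0$ with value $\alpha$. By log-concavity, $c$ maximizes $F_0(\cdot;P_0)$. Polar coordinates around $c$ show that $F_0(c;P_\tau)$ is differentiable when $f$ is continuous, so $\gamma=0$. Apply Lemma 4.2 and then (1).

**Part 3.** A solution of cost at most $q$ puts mass at least $\alpha/2$ in the ellipsoid $\{D_P(\cdot,c)\le2q\}$, whose volume is fixed. Thin slabs and remote sets have small mass. So $(c,P)$ lies in a compact set, and an optimum exists. By (1), (2) and the previous parts, all optimal pairs maximize the same function $F_m$, at the radius $\lambda$ of any one of them.

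Call multiplication of $f$ by $e^{\epsilon\chi}$ a *bump*, where $\chi\ge0$ is nonzero, smooth and compactly supported. Since $\nabla^2V\succ0$, a bump preserves log-concavity for small $\epsilon>0$.

First, each $P$ has a unique maximizing center. If $c_0\ne c_1$ were two, place a bump inside the ball at $c_0$ and outside the ball at their midpoint. This raises $F_m$ at $c_0$, does not lower it at $c_1$, and leaves it unchanged at the midpoint. That contradicts Theorem 2.2.

Now let $(c_0,P_0)$ and $(c_1,P_1)$ be maximizers with $P_0\ne P_1$. The ball of $P_{1/2}$ at its maximizing center has the same volume as the ball of $(c_0,P_0)$, and differs from it. Place a bump inside the latter and away from the former. This raises the maximum for $P_0$ and does not lower it for $P_1$. For small $\epsilon$ it leaves the maximum for $P_{1/2}$ unchanged: balls near the maximizing center miss the bump, and all other centers fall short by a fixed amount. This contradicts Theorem 3.3. □

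Part 3 needs some strictness, since a small ellipsoid can move freely inside a uniformly weighted cube. Parts 1 and 2 of the theorem do not assert uniqueness.

## 5. Results on Sampled Data

Let $Z$ consist of $n$ independent points from $\mu$. Both searches now act on subsets of size $s=\alpha n$, with ties broken arbitrarily. A subset with covariance $\Sigma$ costs $\operatorname{tr}\Sigma$ for BBOCC with squared Euclidean distance, and $d(\det\Sigma)^{1/d}$ for adaptive BBOCC. Put $K=d/(\alpha(1-\alpha))$.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $\varepsilon,\delta\in(0,1)$ and $n\ge(K/(\varepsilon\delta))^C$. With probability at least $1-\delta$, from every initial subset, each of the two searches reaches a cost at most $1+\varepsilon$ times its minimum over all $s$-subsets of $Z$ within $(K/\varepsilon)^C$ iterations.*

In particular, every fixed point on the sample is nearly optimal. Small samples can behave very differently: in high dimension almost every partition can be a fixed point of $k$-means (Silva-Sánchez & Lederman, 2025).

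We need a standard type of estimate, which keeps the denominator in Lemma 4.2 away from zero.

**Lemma 5.2.** *Let $\rho$ be a probability measure with log-concave density $e^{-W}$ on a convex set $B$, and let $\bar x$ be its mean. If $g\ge0$ is concave on $B$, then $\int g\,d\rho\ge g(\bar x)/(d+1)$.*

*Proof.* Take $\bar x=0$. For $\theta\in(0,1)$, convexity of $W$ and two uses of Jensen's inequality give
$$\rho(\theta B)=\theta^d\int_Be^{-W(\theta x)}dx\ge\theta^d\int e^{(1-\theta)(W-W(0))}d\rho\ge\theta^d .$$
On $\theta B$ we have $g\ge(1-\theta)g(0)$. Integrating over the levels of $g$ gives $\int g\,d\rho\ge g(0)\int_0^1\theta^d\,d\theta$. □

*Proof of Theorem 5.1.* Let $O^*(\cdot)$ hide absolute powers of $K$. Set $\eta=\varepsilon/K^{C'}$ for a large absolute constant $C'$.

**Normalization.** Center $\mu$. The adaptive search and its cost ratios are unaffected by affine maps, so there we assume that $\mu$ has covariance $I$. For plain BBOCC we scale so that the largest eigenvalue of the covariance is 1. A centered log-concave variable of variance 1 has density at most 1 and fourth moment bounded by an absolute constant (Lovász & Vempala, 2007).

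**Sampling error.** Let $\mu_n$ be the empirical measure. For a class of sets $A$ of VC dimension $v$,
$$\mathbb E\sup_A\Big|\int_Ag\,d(\mu_n-\mu)\Big|=O\big(\|g\|_{L^2(\mu)}\sqrt{v/n}\big)$$
(van der Vaart & Wellner, 1996, Theorems 2.6.4 and 2.14.1). Open and closed sublevel sets of quadratics have $v=O(d^2)$. Sum this bound over the monomials $g$ of degree at most 2 and apply Markov's inequality. With probability at least $1-\delta$, all these errors are at most $\eta$. We work on this event.

The mean $c$ and covariance $\Sigma$ of *every* $s$-subset now satisfy $|c|^2+\operatorname{tr}\Sigma\le2d/\alpha$. In a direction where $\mu$ has variance 1, any slab of half-width $\alpha/4$ has empirical mass at most $3\alpha/4$. So every $s$-subset has variance at least $\alpha^2/64$ in that direction.

**A short adaptive step.** Consider a step from $G$ to $G'$. Let $c,\Sigma$ belong to $G$, and use coordinates $y=\Sigma^{-1/2}(x-c)$. In these coordinates $G$ has cost $d$, and the sampling errors are $O^*(\eta)$. Let $G'$ have mean $u$ and covariance $T$, with eigenvalues $t_i$. As $G'$ minimizes the average of $|y|^2$, we have $\operatorname{tr}T+|u|^2\le d$. So the log-determinant decreases by
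$$-\log\det T\ \ge\ |u|^2+\sum_i(t_i-1-\log t_i).$$
The total decrease over all steps is $O^*(1)$. Among the first $O^*(\eta^{-2})$ steps, one therefore has $|u|+\|T-I\|=O(\eta)$. Fix that step.

Let $\lambda=\max_{y\in G'}|y|^2$ and $B=\{|y|^2\le\lambda\}$. Then $\lambda\ge\operatorname{tr}T\ge d/2$. Also $\lambda=O^*(1)$, because at least $n-s$ points have $|y|^2\ge\lambda$. The boundary of $B$ has empirical mass at most $2\eta$. Hence
$$\mu(B)=\alpha+O^*(\eta),\qquad\int_By\,d\mu=O^*(\eta),\qquad\int_Byy^\top d\mu=\alpha I+O^*(\eta). \tag{6}$$

**Making the center exact.** The convex function $a\mapsto\int_Be^{\langle a,y\rangle}d\mu$ has gradient $O^*(\eta)$ at 0. Its Hessian is at least $\alpha I/6$ for $|a|\le\lambda^{-1/2}$. It therefore has a critical point $a$ with $|a|=O^*(\eta)$.

Let $(G^*,c^*,e^H)$ be the sample optimum in the $y$ coordinates. Then $\operatorname{tr}H=0$, and $|c^*|$ and $\|e^{\pm H}\|$ are $O^*(1)$. Let $\mu^a$ be $e^{\langle a,y\rangle}\mu$ restricted to a Euclidean ball of radius $O^*(1)$ that contains both $B$ and $\{D_{e^H}(\cdot,c^*)\le\lambda\}$. This finite measure is log-concave, and its mean on $B$ is exactly 0.

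Write $F_1^a$ and $F_1^n$ for $F_1$ under $\mu^a$ and $\mu_n$. As in Proposition 3.1, the origin maximizes $F_1^a(\cdot;I)$. Lemma 5.2 gives
$$F_1^a(0;I)\ge\mu^a(B)\lambda/(d+1)\ge\alpha/8 .$$
By (5), (6) and $\operatorname{tr}H=0$, we have $\gamma=O^*(\eta)$. Lemma 4.2 yields
$$F_1^a(c^*;e^H)\le F_1^a(0;I)+O^*(\eta).$$
Replacing $\mu^a$ by $\mu$, and then by $\mu_n$, changes each side by $O^*(\eta)$. Moreover,
$$F_1^n(0;I)=\alpha(\lambda-\operatorname{tr}T-|u|^2)=\alpha(\lambda-d)+O^*(\eta).$$
By Proposition 2.1, $G^*$ has cost at least $d-O^*(\eta)$. So $G$ is within a factor $1+\varepsilon$ of optimal, and later steps cannot raise the cost.

**Plain BBOCC.** All costs lie in $[\alpha^2/64,\,2d/\alpha]$. A step from $(G,c)$ to $(G',c')$ lowers the cost by at least $|c'-c|^2$. Among the first $O^*(\eta^{-2})$ steps, one has $|c'-c|\le\eta$. Let $\lambda=\max_{x\in G'}|x-c|^2$, so that $\alpha^2/64\le\lambda=O^*(1)$.

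As in (6), the ball of radius $\lambda$ around $c$ has $\mu$-mass $\alpha+O^*(\eta)$, and its mean is within $O^*(\eta)$ of $c$. Thus $\nabla_cF_1(c,\lambda)=O^*(\eta)$, and Lemma 5.2 gives $1/F_1(c,\lambda)=O^*(1)$. Log-concavity in $c$ now gives $F_1(c^*,\lambda)\le F_1(c,\lambda)+O^*(\eta)$ at the optimal sample center $c^*$. Passing to $\mu_n$ and using Proposition 2.1, the optimal cost is at least $Q_{AD}(G',c)-O^*(\eta)$. Since $Q_{AD}(G',c)\ge Q_{AD}(G',c')$, the subset $G'$ is within a factor $1+\varepsilon$ of optimal. □

## 6. Concluding Remarks

On log-concave data, and with enough samples, the global half of the hybrid search can improve the average cost only marginally. This remains true when the shape of the cluster is learned. The reason is that stationarity of the center, equation (4), supplies the cancellation for which the earlier (B)-theorems used symmetry. The same inequality gives model selection a baseline with no parameters: the optimal cost curve of a log-concave distribution is convex on log-log axes.

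We have not determined exactly which Bregman divergences satisfy Proposition 3.1. Itakura–Saito distance is not jointly convex and is not covered, nor is Pearson distance. We have also not optimized the exponent in Theorem 5.1, or calibrated the convexity criterion as a finite-sample test.
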